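# SiAM near the boundary of identifiability: Stability bounds, rates for the index and efficient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single index additive model (SiAM) of Ma, Lian, Liang and Carroll is the sum of a single index term and an additive term in the same covariates. Its existing theory concerns a fixed, identified law in a fixed dimension. We characterize identifiability and measure its strength by an explicit quantity κ, which combines the distances of the index from one-sparse and two-sparse vectors with the third and second derivatives of the link. Suppose that the dimension is fixed, the design density is bounded below on a cube, the components have Sobolev smoothness above 1/2, and the errors are nondegenerate with bounded fourth moments. Then an eigenvector estimator, which needs no initial value, has error at most $C/(\sqrt n\,\kappa)$ for every $n$. This order is optimal at every index vector for polynomial links of bounded degree. A related confidence set is uniformly valid whether or not the index is identified. At an identified law with a square integrable link derivative and bounded one-dimensional design densities, we find and attain the information bound, which corrects the published limit law. Finally, we prove stability bounds with dimension-free constants. Under a minorization condition on the design and sub-Gaussian errors, they give the minimax rate for a sparse index in high dimension, up to a logarithm.

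**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Additive models, balancing weights, identifiability, minimax rate, semiparametric efficiency, single index models, weak identification.

## 1. Introduction

Regression on several covariates is usually made tractable by restricting the form of the mean function. Additive models give each covariate its own nonlinear effect, while single index models allow interactions through one linear combination. The SiAM of Ma, Lian, Liang and Carroll [16] is the sum of the two. Since both parts use the same covariates, one can imitate the other. Theorem 2.1 of [16] gives sufficient conditions for identifiability, and Theorem 4.1 of [16] states a root-$n$ normal limit for spline estimators of the parameters. The latter concerns a fixed law in a fixed dimension. It assumes twice continuously differentiable components, smooth projections onto the nuisance space, and an estimator that already lies near the truth.

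Identifiability of related models is studied in [14, 22, 24]. The result of [24] for additive index models requires linearly independent directions, whereas SiAM has $p+1$ directions in $\mathbb R^p$. Removing ridge functions by directional derivatives is a classical device [6, 7], and sums of ridge functions are unique up to polynomials [18]. Derivatives have also been used to estimate one direction [9] or several linearly independent directions [8].

For pure single index models, [12] obtains efficiency with two derivatives of the link and smooth conditional means, and [23] exploits independent errors under a Gaussian design. Sparse indices are treated in [1]. The tests of [13] remain valid when the link is nearly flat. In SiAM, however, identification can be weak even when the link is large and strongly nonlinear, because of the position of the index relative to the coordinate axes.

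This leaves three questions. (i) How accurately can the index be estimated as the conditions of [16] come close to failing? (ii) What is the best limit law when they hold? (iii) Does the theory extend to high dimension, as [16] asks?

Our main results answer (i) and give a rate for (iii). They rest on linear equations for the index whose conditioning can be calculated. The answer to (ii) weakens the smoothness assumptions of [16], removes the localization, and supplies two terms missing from its expansion. Our estimators differ from those of [16]. In fixed dimension we add a lower bound on the joint design density over a known cube, a lower bound on the error variance, and a fourth moment bound. The balancing weights and the light penalty used below come from minimax linear estimation [10, 11, 17].

Section 2 treats identifiability and stability. Section 3 defines the estimators, and Section 4 gives their properties. Section 5 constructs confidence sets, Section 6 lets the dimension grow, and Section 7 discusses limitations. The Appendix contains the formal assumptions and the proofs.

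## 2. The models and identifiability

We observe $n\ge2$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$, $p\ge2$, $Y=\mu(X)+\varepsilon$, $E(\varepsilon\mid X)=0$, and

$$\mu(x)=g(\alpha^\top x)+\sum_{j=1}^p a_j(x_j),\qquad \|\alpha\|=1. \tag{1}$$

We do not distinguish $(\alpha,g)$ from $(-\alpha,g(-\,\cdot))$. Accordingly, the distance between unit vectors is $d(\theta,\alpha)=\{1-(\theta^\top\alpha)^2\}^{1/2}$. The canonical form of [16] is

$$\mu(x)=g(\alpha^\top x)+\beta^\top x+\sum_{j=1}^p m_j(x_j),\qquad \beta\perp\alpha,\quad Em_j(X_j)=EX_jm_j(X_j)=0. \tag{2}$$

Here $\beta=(I-\alpha\alpha^\top)b$, where $b_j$ is the least squares slope of $a_j(X_j)$ on $X_j$. Passing from (1) to (2) adds to $g$ an affine function of slope $\alpha^\top b$.

**Theorem 2.1.** *Let the law of $X$ be equivalent to Lebesgue measure on a connected open set, and let the components be locally integrable on their ranges. The canonical form is unique if*

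*(i) $\alpha$ has at least three nonzero entries and $g$ is not affine, or*

*(ii) $\alpha$ has at least two nonzero entries and $g$ is not a polynomial of degree at most two.*

*Conversely, if $E\|X\|^4<\infty$, the components have finite variance, and both (i) and (ii) fail, then $\alpha$ is not identified.*

This statement is close to the qualitative results cited above. Our interest is in its quantitative form. For $\theta\in\mathbb R^p$, let $\mathcal D_\theta$ be the list of operators

$$\partial_j(\theta_l\partial_{l'}-\theta_{l'}\partial_l)\quad(j\ne l,l'),\qquad \partial_j\partial_{j'}(\theta_l\partial_{l'}-\theta_{l'}\partial_l)\quad(j\ne j'),$$

over all $l<l'$. Derivatives are taken in the sense of distributions. Each operator annihilates additive functions, so the entries of $\mathcal D_\theta\mu$ are

$$\alpha_j(\theta_l\alpha_{l'}-\theta_{l'}\alpha_l)\,g''(\alpha^\top x),\qquad \alpha_j\alpha_{j'}(\theta_l\alpha_{l'}-\theta_{l'}\alpha_l)\,g'''(\alpha^\top x). \tag{3}$$

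Thus $\alpha$ solves $\mathcal D_\theta\mu=0$, which is linear in $\theta$.

From now on the covariates lie in $\Omega=(-1,1)^p$. Let $P_0$ be the uniform law on $\Omega$, with expectation $E_0$. A function $F$ on $\Omega$ is identified with the distribution $\phi\mapsto E_0(F\phi)$. Let $\|\cdot\|_*$ be the Hilbert norm dual to the Sobolev space $H_0^{p+4}(\Omega)$, extended to lists by adding squares. For a univariate $h$, put $\|h\|_\alpha=\|h(\alpha^\top\cdot)\|_*$.

Let $\rho_q$ be the Euclidean distance from $\alpha$ to the vectors with at most $q$ nonzero entries. The *identification strength* is

$$\kappa=\big(\rho_2^2\,\|g''\|_\alpha^2+\rho_1^2\,\|g'''\|_\alpha^2\big)^{1/2}. \tag{4}$$

Its two terms are positive exactly under (i) and (ii), respectively. We have $1-\alpha_l^2-\alpha_{l'}^2\ge\rho_2^2$ and $\sum_{j\ne j'}\alpha_j^2\alpha_{j'}^2=1-\sum_j\alpha_j^4\ge\rho_1^2$. Hence (3) and Lagrange's identity give

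$$\|\mathcal D_\theta\mu\|_*\ge\kappa\,d(\theta,\alpha)\qquad\text{for all unit vectors }\theta. \tag{5}$$

For bounds that do not depend on $p$, we use two other norms. Let $\mathcal T$ consist of the functions $\chi\in C_c^\infty(-1/32,1/32)$ with $\|\chi\|_{H^4}\le1$, and put

$$\|h\|_-=\sup_{\chi\in\mathcal T}\langle h,\chi\rangle,\qquad \|h\|_+=\sup_{u\in\mathbb R}e^{-|u|}|h(u)|.$$

Define $\kappa_-$ and $\kappa_+$ by (4) with these norms in place of $\|\cdot\|_\alpha$.

**Theorem 2.2.** *There is an absolute constant $C$ such that the following hold for all $p$ and all $\mu$ of the form (1) with $P_0$-integrable summands.*

*(a) Every $\nu$ of the same form, with index $\theta$, satisfies $\kappa_-\,d(\theta,\alpha)\le C\,E_0|\mu-\nu|$.*

*(b) If $g\in C^3(\mathbb R)$ and $\|g'''\|_+<\infty$, then for each $r\in[0,1]$ there is such a $\nu$ with $d(\theta,\alpha)\ge r/8$ and $\|\mu-\nu\|_{L^2(P_0)}\le Cr\kappa_+$.*

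**Remark 1.** Let $g$ range over the polynomials of degree at most $D$. By equivalence of norms, $\kappa_-\asymp\kappa_+$ uniformly in $p$, $\alpha$ and $g$, so the two parts of Theorem 2.2 match. For fixed $p$, compactness of the sphere also gives $\kappa\asymp\kappa_+$. The same holds on any fixed finite-dimensional space of real analytic links with $\|g'''\|_+<\infty$. For example, $g(u)=u^2+\epsilon u^3$ has $\kappa\asymp\rho_2+|\epsilon|\rho_1$.

## 3. Estimation

In Sections 3–5 the dimension is fixed. Choose $s\in(1/2,1]$ and write $H^s=H^s(\mathbb R)$. Steps I and II produce a global estimator of $\alpha$. Steps III and IV are needed only for efficiency.

**Step I.** Let $\mathcal F$ consist of the products $h(\theta^\top x)\psi(x)$ with $\|\theta\|=1$, $\|h\|_{H^s}\le1$ and $\|\psi\|_{H^{p+1}(\Omega)}\le1$. For $\omega\in\mathbb R^n$, put

$$\operatorname{disc}(\omega;\mathcal F)=\sup_{F\in\mathcal F}\Big|n^{-1}\sum_{i=1}^n\omega_iF(X_i)-E_0F\Big|.$$

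Let $\hat\omega$ minimize the convex function

$$A_n(\omega)=\|\omega\|_\infty+(n\log n)^{1/2}\operatorname{disc}(\omega;\mathcal F).$$

Estimate $\mu$, as a distribution, by $\hat L(\phi)=n^{-1}\sum_i\hat\omega_iY_i\phi(X_i)$.

**Step II.** Let $\hat\alpha$ minimize $\|\mathcal D_\theta\hat L\|_*^2$ over unit vectors with $\theta_1\ge0$. The criterion is a quadratic form in $\theta$, so $\hat\alpha$ is an eigenvector of a $p\times p$ matrix.

**Step III.** Let $\mathbb H=H^1\times(H^s)^p$. For $z=(h_0,\dots,h_p)\in\mathbb H$, put $\nu_{z,\theta}(x)=h_0(\theta^\top x)+\sum_jh_j(x_j)$. This step uses only the first $N=\lceil\sqrt n\rceil$ observations. Obtain $\theta^\circ$ from them by Steps I and II, and let $\hat z$ minimize

$$N^{-1}\sum_{i\le N}\{Y_i-\nu_{z,\theta^\circ}(X_i)\}^2+\|z\|_{\mathbb H}^2/\log N.$$

Let $\hat b_j$ be the empirical slope of $\hat h_j(X_j)$ on $X_j$, and put $\hat\gamma=\hat h_0'+\hat b^\top\theta^\circ$.

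Choose either $\hat w=1$ or $\hat w=1/\hat\sigma^2$. Here $\hat\sigma^2$ averages the squared residuals over $\lceil\log N\rceil^p$ congruent subcubes and is truncated to the interval $[c_\sigma,C_\sigma]$ of Condition (C3). Correspondingly, let $w=1$ or $w=1/\sigma^2$, where $\sigma^2(x)=E(\varepsilon^2\mid X=x)$.

**Step IV.** Let $\theta$ be the point nearest to $\hat\alpha$ in a fixed maximal $n^{-1/2}$-separated subset of the sphere. Let the columns of $B_\theta$ be an orthonormal basis of $\theta^\perp$. Minimize

$$\sum_{i>N}\hat w(X_i)\big\{Y_i-\hat\gamma(\theta^\top X_i)X_i^\top B_\theta\delta-X_i^\top B_\theta\eta-\nu_{z,\theta}(X_i)\big\}^2+\|z\|_{\mathbb H}^2 \tag{6}$$

over $\delta,\eta\in\mathbb R^{p-1}$ and $z\in\mathbb H_n$. The subspace $\mathbb H_n\subset\mathbb H$ is defined by $\sum_{i>N}h_j(X_{ij})=\sum_{i>N}X_{ij}h_j(X_{ij})=0$ for $j\ge1$. Set

$$\check\alpha=\frac{\theta+B_\theta\hat\delta}{\|\theta+B_\theta\hat\delta\|},\qquad \check\beta=(I-\check\alpha\check\alpha^\top)B_\theta\hat\eta.$$

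## 4. Asymptotic properties

Conditions (C1)–(C3) of the Appendix require a design density bounded below, components bounded in $H^s$, and errors whose conditional variance is bounded below and whose conditional fourth moment is bounded above. They require neither identifiability nor smoothness of the design.

**Theorem 4.1.** *(a) Under (C1)–(C3), for every $n\ge2$,*

$$\kappa^2\,E\,d^2(\hat\alpha,\alpha)\le C/n,$$

*where $C$ depends only on $p$, $s$ and the constants in the conditions.*

*(b) Let $X\sim P_0$ and let $\varepsilon\sim N(0,1)$ be independent of $X$. For every $\mu$ as in Theorem 2.2(b), there is a SiAM $\nu$, with index $\theta$, such that every estimator $\tilde\alpha$ satisfies*

$$\max\{E_\mu d(\tilde\alpha,\alpha),\,E_\nu d(\tilde\alpha,\theta)\}\ge c\min\{1,(\sqrt n\,\kappa_+)^{-1}\},$$

*where $c>0$ is absolute.*

**Remark 2.** For polynomial links of bounded degree, the alternative $\nu$ has such a link too, and its identification strength has the same order as that of $\mu$. Thus $\hat\alpha$ attains the optimal order $\min\{1,(\sqrt n\kappa)^{-1}\}$ without knowledge of $\kappa$. The cause of the weakness does not matter: it may be a nearly sparse index, a nearly quadratic link, a small link, or any combination of these.

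We next fix a law and use the canonical form (2). Put $U=\alpha^\top X$, $B=B_\alpha$ and

$$W=\begin{pmatrix}g'(U)B^\top X\\ B^\top X\end{pmatrix}.$$

Let $\mathcal H$ be the $L^2(P)$ closure of the sums $h_0(U)+\sum_jh_j(X_j)$ with square integrable terms and $Eh_j(X_j)=EX_jh_j(X_j)=0$ for $j\ge1$. Let $\widetilde W$ be the coordinatewise residual of $W$ after projection onto $\mathcal H$ in $L^2(w\,dP)$. Define

$$\mathcal J=E(w\widetilde W\widetilde W^\top),\qquad \begin{pmatrix}\zeta_1\\ \zeta_2\end{pmatrix}=\mathcal J^{-1}w\widetilde W\varepsilon,\qquad \xi_j=\frac{(X_j-EX_j)m_j(X_j)}{\operatorname{var}X_j},$$

where $\zeta_1,\zeta_2\in\mathbb R^{p-1}$. Condition (C4) adds $\kappa>0$, $\alpha_1>0$, $g\in H^1$ and bounded one-dimensional design densities.

**Theorem 4.2.** *Under (C1)–(C4), $\mathcal J$ is positive definite and*

$$\sqrt n\begin{pmatrix}\check\alpha-\alpha\\ \check\beta-\beta\end{pmatrix}=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i,Y_i)+o_p(1),\qquad \varphi=\begin{pmatrix}B\zeta_1\\ B\zeta_2-\alpha\beta^\top B\zeta_1+BB^\top\xi\end{pmatrix}. \tag{7}$$

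*The limit law is therefore $N(0,E\varphi\varphi^\top)$. If $w=1/\sigma^2$, every regular estimator in the model (C1)–(C4), with unspecified constants, has asymptotic covariance at least $E\varphi\varphi^\top$.*

**Remark 3.** The $2p\times2p$ matrix inverted in Theorem 4.1 of [16] is always singular, because $U$ and $Ug'(U)$ belong to $\mathcal H$. With a Moore–Penrose inverse, the influence function stated there becomes $(B\zeta_1,B\zeta_2)$ with $w=1$. This agrees with (7) for $\alpha$ but omits two terms for $\beta$. The first comes from the constraint $\beta\perp\alpha$. The second arises because the canonical form depends on the law of $X$. When $\sigma^2$ is constant, Theorem 4.2 shows that no regular estimator has the shorter expansion unless both terms vanish.

## 5. Inference for the index

The normal approximation (7) concerns a fixed law with $\kappa>0$. Following Anderson and Rubin [2], we can avoid this restriction by testing the equation $\mathcal D_\theta\mu=0$ directly.

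Let $K_\theta(x)$ be $\mathcal D_\theta$ applied to the point mass at $x$. Divide $\Omega$ into $\lceil\log n\rceil^p$ congruent subcubes, and let $\hat\varepsilon_i$ be $Y_i$ minus the mean response in its subcube. For independent standard normal $G_i$, let $\hat q(\theta)$ be the $(1-\tau)$ quantile, given the data, of

$$\Big\|n^{-1/2}\sum_iG_i\hat\omega_i\hat\varepsilon_iK_\theta(X_i)\Big\|_*.$$

Put $\hat{\mathcal C}=\{\theta:\|\theta\|=1,\ \sqrt n\|\mathcal D_\theta\hat L\|_*\le\hat q(\theta)\}$.

**Theorem 5.1.** *Fix $\tau\in(0,1)$. Uniformly over all laws and representations (1) satisfying (C1)–(C3) with given constants,*

$$P(\alpha\in\hat{\mathcal C})\to1-\tau,\qquad \kappa\,E\sup_{\theta\in\hat{\mathcal C}}d(\theta,\alpha)\le C(n\tau)^{-1/2},$$

*where the supremum over the empty set is zero.*

In particular, the coverage statement holds when the true model is purely additive.

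## 6. High dimensional covariates

Now let $p$ be arbitrary and let $\alpha$ have at most $k$ nonzero entries. All $p$ additive components may be present, subject to the bound (C2) on the sum of their norms. Condition (C5) requires sub-Gaussian errors and the following minorization. For each set $S$ of at most $2k$ coordinates, there is a probability law $Q_S$ on the remaining coordinates such that

$$P_X\ge c_0\,P_{0,S}\otimes Q_S, \tag{8}$$

where $P_{0,S}$ is uniform on $(-1,1)^S$. Condition (C1) implies (8). So does a lower bound $c$ on the conditional density of each coordinate given the others, relative to the uniform law. In that case one may take $c_0=c^{2k}$, whatever the value of $p$.

Let $r_n=\{k\log(pn)/n\}^{1/2}$. Choose a net $\Theta_n$ of the $k$-sparse unit vectors, with $\ell_1$ mesh $n^{-1/(2s-1)}$ and $\log|\Theta_n|\le Ck\log(pn)$. For $\theta',\theta\in\Theta_n$, Lemma A.1 constructs a class $\Psi_{\theta',\theta}$ of test functions that annihilate every SiAM with index $\theta$. Let $\mathcal F_{\theta',\theta}$ consist of the products $h(v^\top x)\psi(x)$ with $\|h\|_{H^s}\le1$, $\psi\in\Psi_{\theta',\theta}$, and $v$ equal to $\theta'$, $\theta$ or a coordinate vector. Let $\hat\omega^{\theta',\theta}$ minimize $r_n\|\omega\|_\infty+\operatorname{disc}(\omega;\mathcal F_{\theta',\theta})$. Define $\hat\alpha_k$ to minimize, over $\theta\in\Theta_n$,

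$$R(\theta)=\max_{\theta'\in\Theta_n}\ \sup_{\psi\in\Psi_{\theta',\theta}}\Big|n^{-1}\sum_i\hat\omega_i^{\theta',\theta}Y_i\psi(X_i)\Big|.$$

**Theorem 6.1.** *(a) Under (C2) and (C5), for all $n\ge2$, $p$ and $k$,*

$$\kappa_-\,E\,d(\hat\alpha_k,\alpha)\le\frac C{c_0}\sqrt{\frac{k\log(pn)}n},$$

*where $C$ depends only on $s$, $V$ and $C_\sigma$.*

*(b) Let $3\le k\le p$, $X\sim P_0$, and let the errors be independent standard normal. There are $c,\epsilon_0>0$, depending only on $s$ and $V$, such that for $0<\epsilon\le\epsilon_0$,*

$$\inf_{\tilde\alpha}\sup_\mu E\,d(\tilde\alpha,\alpha)\ge c\min\Big\{1,\frac1\epsilon\sqrt{\frac{k\log(ep/k)}n}\Big\}.$$

*The supremum is over models satisfying (C2) with a $k$-sparse index and $\kappa_-\ge\epsilon$.*

When $c_0$ is bounded below, the two bounds differ only in their logarithms. They have the same order if $p/k$ exceeds a fixed positive power of $pn$.

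## 7. Discussion

The two sufficient conditions of [16] correspond to the two terms of (4), which govern both the stability of the decomposition and the accuracy of estimation.

The upper bounds hold for all links in the stated classes. They match the lower bound at an individual link only when the norms in Remark 1 are comparable, which fails for rapidly oscillating links. The quantity $\kappa_-$ uses only a central interval of the link. Section 6 gives a rate but no limit law. Finally, Step I and the search over $\Theta_n$ are expensive unless $p$ or $k$ is small, and we make no claim about numerical performance.

## Appendix

### A.1. Assumptions

(C1) $X\in\Omega$ has a density $f\ge c_0>0$ with respect to $P_0$.

(C2) In (1), $\|g\|_{H^s}+\sum_j\|a_j\|_{H^s}\le V$, where $s\in(1/2,1]$.

(C3) $E(\varepsilon\mid X)=0$, $\sigma^2(X)\ge c_\sigma>0$ and $E(\varepsilon^4\mid X)\le C_\sigma^2$.

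(C4) $\kappa>0$, $\alpha_1>0$ and $g\in H^1$. The densities of the $X_j$, and of $\theta^\top X$ for $\theta$ near $\alpha$, have a common upper bound.

(C5) $X\in\Omega$, $\alpha$ is $k$-sparse, (8) holds, and $E(e^{t\varepsilon}\mid X)\le e^{C_\sigma t^2}$ for all $t$.

For fixed $p$, polynomials are regarded as members of $H^1$ by cutting them off smoothly outside $[-2\sqrt p,2\sqrt p]$. Minimizers are chosen measurably. We write $P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$.

We use two standard facts. First, the unit ball of $H^t$ on an $m$-dimensional cube has metric entropy $O(\epsilon^{-m/t})$ in the uniform norm when $t>m/2$ [5]. The unit ball of $H^s$ is also uniformly Hölder of order $s-1/2$. Adding a net of directions, we see that $\mathcal F$ has uniform-norm entropy $O(\epsilon^{-1/s})$.

Second, suppose a class is bounded by $t\le C$ and has uniform-norm entropy at most $K+C\epsilon^{-1/s}$. Hoeffding's inequality and chaining [21, Section 2.2] give

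$$\big\|\sup_F|\mathbb G_nF|\big\|_{L^4}\le C\big(t\sqrt K+t^{1-1/(2s)}\big). \tag{A.1}$$

The same bound holds, given the design, for $n^{-1/2}\sum_i\varepsilon_iF(X_i)$ with sub-Gaussian errors.

### A.2. Proof of Theorem 2.1

If $\mu$ also has a representation with index $\theta$, then $\mathcal D_\theta\mu=0$. Under (i), for each $l<l'$ some $j\ne l,l'$ has $\alpha_j\ne0$. The first family in (3) then gives $\theta_l\alpha_{l'}=\theta_{l'}\alpha_l$. Under (ii), the second family gives the same equations. Thus $\theta=\pm\alpha$.

The difference of the two canonical forms is now

$$h_0(\alpha^\top x)+v^\top x+\sum_jh_j(x_j)=0,\qquad v\perp\alpha,\quad Eh_j(X_j)=EX_jh_j(X_j)=0. \tag{A.2}$$

A mixed derivative in two coordinates of the support of $\alpha$ shows that $h_0$ is affine on its range, with slope $c$, say. Applying $\partial_j$ shows that $h_j$ is affine, hence zero by the constraints. Then $c\alpha+v=0$, so every term of (A.2) vanishes.

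Suppose that (i) and (ii) fail. If $g$ is affine or $\alpha$ has one nonzero entry, then $\mu$ is additive and any index can be used. Otherwise $g$ is quadratic and $\alpha$ has two nonzero entries. Then $\mu$ is $cx_jx_{j'}$ plus an additive function, and any index with the same support can be used. The moment assumptions allow each alternative to be put in canonical form. □

### A.3. Proof of Theorem 2.2

**Lemma A.1.** *For unit vectors $\alpha,\theta$ there are functions $\psi_{q,\chi}$, for $q\in\{2,3\}$ and $\chi\in\mathcal T$, with the following properties. They are linear in $\chi$, depend only on the coordinates in the supports of $\alpha$ and $\theta$, and satisfy $\|\psi_{q,\chi}\|_\infty\le C\|\chi\|_{C^3}$ with $C$ absolute. Moreover $E_0(\nu\psi_{q,\chi})=0$ for every SiAM $\nu$ with index $\theta$ and integrable summands, while*

$$E_0(\mu\psi_{q,\chi})=c_q\langle g^{(q)},\chi\rangle,\qquad c_2\ge\rho_2\,d(\theta,\alpha)/3,\quad c_3\ge\rho_1\,d(\theta,\alpha)/3.$$

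*We denote this class of functions by $\Psi_{\alpha,\theta}$.*

*Proof.* Write $d=d(\theta,\alpha)$. If $d=0$, take all the functions to be zero. Otherwise, sort the coordinates by decreasing $|\alpha_j|$ and deal them cyclically into blocks $S_1,S_2,S_3$. Then

$$\|\alpha_{S_1}\|^2\ge1/3,\qquad\|\alpha_{S_2}\|^2\ge\rho_1^2/3,\qquad\|\alpha_{S_3}\|^2\ge\rho_2^2/3.$$

Let $u_b=\alpha_{S_b}/\|\alpha_{S_b}\|$, with $0/0=0$. Let $v$ be the unit vector along $\alpha-(\alpha^\top\theta)\theta$, so that $\theta^\top v=0$ and $\alpha^\top v=d$.

Every pair of coordinates avoids some block. Hence there is a $b$ such that $A=S_b^c$ satisfies

$$\sum_{l<l';\ l,l'\in A}(\theta_l\alpha_{l'}-\theta_{l'}\alpha_l)^2\ge d^2/3.$$

Let $v'$ be the unit vector along the component of $\alpha_A$ orthogonal to $\theta_A$. Then $\theta^\top v'=0$ and, since $\|\theta_A\|\le1$, $\alpha^\top v'\ge d/\sqrt3$. Put

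$$L_2=\partial_{u_b}\partial_{v'},\qquad L_3=\partial_{u_1}\partial_{u_2}\partial_v.$$

Then $L_q\{g(\alpha^\top z)\}=c_qg^{(q)}(\alpha^\top z)$, with $c_q$ as claimed.

Let $\mathcal E$ be the orthogonal sum of the three spaces $\operatorname{span}(\alpha_{S_i},\theta_{S_i})$, so that $2\le\dim\mathcal E\le6$. Let $Z=(Z_1,Z_2,Z_3)$ be the projection of $X\sim P_0$ onto $\mathcal E$. Its three parts are independent, and $\sqrt3Z$ is isotropic and log-concave. An isotropic log-concave density on $\mathbb R^m$ is at least $2^{-8m}$ on the centered ball of radius $1/9$ [15, Theorem 5.14]. Thus the density $f_Z$ is bounded below by an absolute constant on $\|z\|\le1/16$.

Let $\phi_0$ be a smooth radial probability density on $\mathcal E\cap\alpha^\perp$, supported in the ball of radius $1/32$ and depending only on the dimension. Define

$$\phi(z)=\chi(\alpha^\top z)\,\phi_0(z-\alpha\alpha^\top z),\qquad \psi_{q,\chi}(X)=(-1)^q\frac{(L_q\phi)(Z)}{f_Z(Z)}.$$

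The uniform bound follows. For integrable $F$, we have $E_0(F\psi_{q,\chi})=\langle L_qE_0(F\mid Z=\cdot),\phi\rangle$. If $F$ is additive, independence gives $E_0(F\mid Z)=\sum_iF_i(Z_i)$, which both operators annihilate. They also annihilate functions of $\theta^\top z$. Since $\alpha^\top X=\alpha^\top Z$ and $\theta^\top X=\theta^\top Z$, the lemma follows. □

*Proof of Theorem 2.2.* For (a), apply the lemma to $\mu-\nu$ and take suprema over $\chi$.

For (b), we use the fact that $v^\top X$ is sub-Gaussian with scale $\|v\|$ under $P_0$, for every $v$. If $\rho_1=0$, then $\mu$ is additive, and we take $\nu=\mu$ with any index.

If $\rho_2>1/2$, put $g_1(u)=g(u)-g'(0)u$, so that $|g_1'(u)|\le\|g''\|_+e^{|u|}$. Choose a unit vector $\theta$ with $\|\theta-\alpha\|=r/4$, and set $\nu=\mu-g_1(\alpha^\top x)+g_1(\theta^\top x)$. The mean value theorem gives $\|\mu-\nu\|_{L^2(P_0)}\le Cr\|g''\|_+\le Cr\kappa_+$.

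There remains the case $\rho_1>0$, $\rho_2\le1/2$. Order the coordinates by decreasing $|\alpha_j|$, so that $|\alpha_1|>1/2$. Put $u=\alpha_1x_1$ and $v=\sum_{j\ge2}\alpha_jx_j$. For $1\le\lambda\le1+r/\rho_1$, define

$$\nu_\lambda=g(u)+\frac{g(u+\lambda v)-g(u)}\lambda-\frac{\lambda-1}2\,g''(0)\sum_{j\ge2}\alpha_j^2x_j^2+\sum_ja_j(x_j). \tag{A.3}$$

Then $\nu_1=\mu$. The function $\nu_\lambda$ is a SiAM whose index is proportional to $(\alpha_1,\lambda\alpha_2,\dots,\lambda\alpha_p)$, a vector of length $\ell\in[1,2]$. The difference quotient in (A.3) equals $v\int_0^1g'(u+t\lambda v)\,dt$, so

$$\partial_\lambda\nu_\lambda=\frac{g''(0)}2\sum_{j\ne j';\ j,j'\ge2}\alpha_j\alpha_{j'}x_jx_{j'}+v^2\int_0^1t\{g''(u+t\lambda v)-g''(0)\}\,dt.$$

The two terms have $L^2(P_0)$ norms at most $C\rho_1\rho_2\|g''\|_+$ and $C\rho_1^2\|g'''\|_+$. At $\lambda=1+r/\rho_1$ we therefore have $\|\nu_\lambda-\mu\|_{L^2(P_0)}\le Cr\kappa_+$, while $d(\theta,\alpha)=|\alpha_1|r/\ell\ge r/4$. □

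To verify Remark 2, note that the link in (A.3) is $\lambda^{-1}g(\ell\,\cdot)$. Since $\lambda|\alpha_j|\le4|\alpha_1|$ for $j\ge2$, we also have $\rho_q(\theta)\asymp\lambda\rho_q(\alpha)$ for $q=1,2$. The factors $\lambda$ cancel in (4). When $\rho_2>1/2$, the function $g''$ is unchanged and $\rho_q(\theta)\ge1/4$. When $\rho_1=0$, both strengths are zero.

### A.4. Proof of Theorem 4.1

**Lemma A.2.** *Under (C1), $EA_n(\hat\omega)^2\le C$.*

*Proof.* It suffices to exhibit one set of weights with this property. Let $\omega_0=1/f$. Divide $\Omega$ into $J\asymp n^{1/8}$ congruent cubes $A$, so that $P(A)\ge c_0/J$. Put

$$e=\sum_Ae_A1_A,\qquad e_A=-(P_n-P)(\omega_01_A)/P(A).$$

Let $\bar F$ be the step function equal to the $P$-average of $F$ on each cube. Then $P(eF)=-(P_n-P)(\omega_0\bar F)$, and hence

$$P_n\{(\omega_0+e)F\}-E_0F=(P_n-P)\{\omega_0(F-\bar F)\}+\sum_Ae_A(P_n-P)(1_AF).$$

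On $\mathcal F$ we have $\|F-\bar F\|_\infty\le CJ^{-(s-1/2)/p}$. By (A.1), the supremum of the first term has $L^2$ norm $O(n^{-1/2-c})$ for some $c>0$. Since $\|e_A\|_{L^4}\le CJn^{-1/2}$, the supremum of the second term has $L^2$ norm $O(J^2/n)=O(n^{-3/4})$. Finally, $\omega_0\le1/c_0$ and $E\|e\|_\infty^2\le CJ^4/n\le C$. So the weights $(\omega_0+e)(X_i)$ have the required property. □

*Proof of Theorem 4.1.* Put $\Delta_n=\sup_{\|\theta\|=1}\|\mathcal D_\theta(\hat L-\mu)\|_*$, and split $Y_i$ into $\mu(X_i)$ and $\varepsilon_i$.

The adjoint of $\mathcal D_\theta$ maps bounded sets of test functions into bounded sets of $H^{p+1}(\Omega)$. By (C2), the contribution of $\mu$ to $\Delta_n$ is therefore at most $CV\operatorname{disc}(\hat\omega;\mathcal F)$.

The contribution of the errors is $n^{-1}\sum_i\hat\omega_i\varepsilon_iK_\theta(X_i)$. Here $K_\theta(x)$ is linear in $\theta$ and bounded, by Sobolev embedding. As $\hat\omega$ depends only on the design, the supremum of this contribution has conditional second moment at most $C\|\hat\omega\|_\infty^2/n$. Lemma A.2 gives $E\Delta_n^2\le C/n$. By (5) and $\mathcal D_\alpha\mu=0$,

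$$\kappa\,d(\hat\alpha,\alpha)\le\|\mathcal D_{\hat\alpha}\hat L\|_*+\Delta_n\le\|\mathcal D_\alpha\hat L\|_*+\Delta_n\le2\Delta_n.$$

This proves (a).

For (b), use Theorem 2.2(b) with $r=\min\{1,(C\sqrt n\kappa_+)^{-1}\}$. The Kullback–Leibler divergence between the two sample laws is $n\|\mu-\nu\|_{L^2(P_0)}^2/2\le1/2$. Le Cam's two-point bound [19, Chapter 2] completes the proof. □

### A.5. Proof of Theorem 4.2

By (C4), $\|h(\theta^\top X)\|_{L^2(P)}\le C\|h\|_{L^2(\mathbb R)}$ for $\theta$ near $\alpha$. Approximating $h$ by continuous functions shows that

$$(h,\theta)\mapsto h(\theta^\top X)\ \text{ is continuous into }L^2(P)\text{ for }h\in L^2(\mathbb R)\text{ and }\theta\text{ near }\alpha. \tag{A.4}$$

**Lemma A.3.** *The matrix $\mathcal J$ is positive definite.*

*Proof.* Suppose that $g'(U)u^\top X+v^\top X\in\mathcal H$ with $u,v\perp\alpha$. We must show that $u=v=0$. Convergence in $L^2(P)$ implies convergence in $L^2(P_0)$, so $\mathcal D_\alpha$ annihilates $\mathcal H$. The product rule gives $\mathcal D_\alpha\{g'(\alpha^\top x)u^\top x\}=-\mathcal D_u\mu$. Hence $u=0$ by (5).

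For $v$ we use the usual compactness argument for sum spaces [3, Appendix A.4]. Under $P_0$, the conditional density of $U$ given $X_j$ is bounded by some $C$, because $\alpha$ has at least two nonzero entries. With $\pi$ denoting densities under $P_0$,

$$\iint\frac{\pi(y,x_j)^2}{\pi(y)\pi(x_j)}\,dx_j\,dy\le C\cdot\operatorname{length}(\alpha^\top\Omega)<\infty.$$

Thus $h(U)\mapsto E_0\{h(U)\mid X_j\}$ is compact. The projection onto additive functions, $\Pi=\sum_jE_0(\cdot\mid X_j)-(p-1)E_0$, is therefore compact on functions of $U$. Only affine functions of $U$ are additive. By the spectral theorem, the $L^2(P_0)$ distance of $h(U)$ from the affine functions of $U$ is at most $C\|(I-\Pi)h(U)\|$.

Now let $h_0^{(m)}(U)+\sum_jh_j^{(m)}(X_j)\to v^\top X$, with the constraints that define $\mathcal H$. Then $h_0^{(m)}(U)=c_m+c_m'U+o(1)$ in $L^2(P_0)$. By independence under $P_0$, each function $h_j^{(m)}(x_j)+(c_m'\alpha_j-v_j)x_j$ is within $o(1)$ of a constant in $L^2(P_0)$. The same holds in $L^2(P)$, since $X_j$ has a bounded density. Taking covariances with $X_j$ under $P$ gives $c_m'\alpha\to v$. As $v\perp\alpha$, we get $v=0$. □

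**Lemma A.4.** *For every deterministic sequence $\theta\to\alpha$, we have $\hat\gamma(\theta^\top\cdot)\to g'(\alpha^\top\cdot)$ and $\hat w\to w$ in $L^2(P)$, in probability.*

*Proof.* Write $\nu_{z,\theta}(x)=\langle z,\Phi_\theta(x)\rangle_{\mathbb H}$. The map $\Phi$ is bounded, and Hölder of order $1/2$ in $\theta$. Let $\Sigma=E(\Phi_\alpha\otimes\Phi_\alpha)$, and let $z^\dagger\perp\ker\Sigma$ satisfy $\nu_{z^\dagger,\alpha}=\mu$.

Theorem 4.1 gives $\theta^\circ-\alpha=O_p(N^{-1/2})$. Hence the empirical means of $\Phi_{\theta^\circ}\otimes\Phi_{\theta^\circ}$ and $Y\Phi_{\theta^\circ}$ are within $O_p(N^{-1/4})$ of $\Sigma$ and $\Sigma z^\dagger$. With $\lambda=1/\log N$,

$$\hat z=(\Sigma+\lambda I)^{-1}\Sigma z^\dagger+O_p(\lambda^{-2}N^{-1/4})=z^\dagger+o_p(1)\quad\text{in }\mathbb H.$$

So $\hat b$ converges to the vector $b^\dagger$ of slopes of the $h_j^\dagger$. By Theorem 2.1, $(h_0^\dagger)'+\alpha^\top b^\dagger$ equals the canonical $g'$ on the range of $U$. The first claim follows from (A.4).

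The residuals are uniformly within $o_p(1)$ of the errors. The histogram regression of the $\varepsilon_i^2$ converges to $\sigma^2$ in $L^2(P)$, because cell averages converge in $L^2(P)$, the cell counts diverge, and the conditional fourth moment is bounded. Truncation then gives $\hat w\to w$. □

We now use Le Cam's discretization argument [20, Section 5.7]. With probability arbitrarily close to one, the $\theta$ of Step IV is one of a bounded number of deterministic points within $O(n^{-1/2})$ of $\alpha$. It therefore suffices to treat deterministic sequences $\theta=\alpha+O(n^{-1/2})$. The estimators do not depend on the choice of $B_\theta$, so we may take $B_\theta\to B$. Since $N=o(n)$, we may also relabel the second subsample as $1,\dots,n$.

Give $\mathbb R^n$ the inner product $\langle u,v\rangle_n=n^{-1}\sum_i\hat w(X_i)u_iv_i$. Let $T:\mathbb H_n\to\mathbb R^n$ evaluate $\nu_{z,\theta}$ at the design points, and put $M=(I+nTT^*)^{-1}$. Let $\hat W$ be the matrix of regressors for $(\delta,\eta)$ in (6). Minimizing first over $z$ gives

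$$\begin{pmatrix}\hat\delta\\ \hat\eta\end{pmatrix}=\langle M\hat W,\hat W\rangle_n^{-1}\langle M\hat W,Y\rangle_n. \tag{A.5}$$

**Lemma A.5.** *Column by column, $\|M\hat W-(w/\hat w)\widetilde W\|_n=o_p(1)$ and $\sqrt n\,\|T^*M\hat W\|_{\mathbb H}=o_p(1)$.*

*Proof.* Fix one coordinate of $W$. Put $Q=w\widetilde W$, $u=(Q(X_i)/\hat w(X_i))_{i\le n}$ and $y(z)=\sqrt n\langle u,Tz\rangle_n$. Let $\theta_t=\alpha+t(\theta-\alpha)$. The function $Q$ is orthogonal to $\mathcal H$ in $L^2(P)$, and $P_n\{(X_j-EX_j)h_j\}=0$ for $z\in\mathbb H_n$. Therefore

$$y(z)=\mathbb G_n(Q\nu_{z,\theta})-\sum_j\frac{E(QX_j)}{\operatorname{var}X_j}\,\mathbb G_n\{(X_j-EX_j)h_j\}+\sqrt n(\theta-\alpha)^\top\!\int_0^1E\{QXh_0'(\theta_t^\top X)\}\,dt. \tag{A.6}$$

For $\|z\|\le1$, the classes in the first two terms have $L^2(P)$ bracketing entropy $O(\epsilon^{-1/s})$, so they are Donsker [21, Section 2.5]. The last term is bounded by (C4). Thus $\sup_{\|z\|\le1}|y(z)|=O_p(1)$.

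We claim that $y(z)=o_p(1)$ uniformly on $\mathcal Z_n=\{z\in\mathbb H_n:\|z\|\le1,\ \|Tz\|_n\le n^{-1/4}\}$. By the uniform law of large numbers, $E\nu_{z,\alpha}^2$, $Eh_j(X_j)$ and $EX_jh_j(X_j)$ are uniformly $o_p(1)$ on $\mathcal Z_n$. Equation (A.2) has only the zero solution. Hence the Arzelà–Ascoli theorem shows that $h_0(\theta_t^\top x)$ and $h_j(x_j)$ are $o_p(1)$, uniformly in $x\in\Omega$, $t$ and $z\in\mathcal Z_n$. Asymptotic equicontinuity now handles the first two terms of (A.6).

For the last term, the functions $\phi/f$ with $\phi\in C_c^\infty(\Omega)$ are dense in $L^2(P)$, since only zero is orthogonal to all of them. As $h_0'(\theta_t^\top X)$ is bounded in $L^2(P)$, we may replace $QX_j$ by such a function at an arbitrarily small cost. Integration by parts gives

$$E\{(\phi/f)\,h_0'(\theta_t^\top X)\}=-\|\theta_t\|^{-2}E_0\{h_0(\theta_t^\top X)\,\theta_t^\top\nabla\phi\}=o_p(1)$$

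uniformly on $\mathcal Z_n$. This proves the claim.

The spectral theorem and the variational formula for ridge regression yield

$$\|u-Mu\|_n^2+n\|T^*Mu\|^2=\langle u,(I-M)u\rangle_n=\sup_{\|z\|=1}\frac{y(z)^2}{1+n\|Tz\|_n^2}.$$

This is $o_p(1)$: use the claim on $\mathcal Z_n$, and note that the denominator exceeds $\sqrt n$ elsewhere.

Finally, fix $\epsilon>0$. Approximate $W-\widetilde W\in\mathcal H$ within $\epsilon$ by a sum with smooth components that satisfy the population constraints. Subtract the empirical least squares lines from the additive components; these lines are $o_p(1)$. By Lemma A.4,

$$\hat W=u+Tz_0+e,\qquad z_0\in\mathbb H_n,\quad\|z_0\|=O_p(1),\quad\|e\|_n\le C\epsilon+o_p(1).$$

The operators $M$ and $\sqrt nT^*M$ have norm at most one, while $MT$ and $\sqrt nT^*MT$ have norm at most $n^{-1/2}$. Since $\epsilon$ is arbitrary, both assertions follow. □

*Proof of the expansion (7).* Let $\bar b_j$ be the empirical slope of $m_j(X_j)$ on $X_j$, so that $\bar b=P_n\xi+o_p(n^{-1/2})$. Put $\delta_n=B_\theta^\top\alpha$ and $\eta_n=B_\theta^\top(\beta+\bar b)$. Then $\alpha-\theta=B_\theta\delta_n+O(n^{-1})$. By (A.4) and Lemma A.4,

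$$g(\alpha^\top x)-g(\theta^\top x)=(\alpha-\theta)^\top x\int_0^1g'(\theta_t^\top x)\,dt=\hat\gamma(\theta^\top x)\,x^\top B_\theta\delta_n+e_n(x),$$

with $\|e_n\|_n=o_p(n^{-1/2})$. Subtract from each $m_j$ its empirical least squares line. Absorb the intercepts, and the component of $\beta+\bar b$ along $\theta$, into $h_0$. This gives

$$Y=\hat W\begin{pmatrix}\delta_n\\ \eta_n\end{pmatrix}+Tz_n+e_n+\varepsilon,\qquad z_n\in\mathbb H_n,\quad\|z_n\|=O_p(1).$$

By Lemma A.5, $\langle M\hat W,\hat W\rangle_n\to\mathcal J$ in probability and $\langle M\hat W,Tz_n+e_n\rangle_n=o_p(n^{-1/2})$. The matrix $M\hat W$ depends only on the design and the first subsample. A conditional variance calculation therefore gives $\langle M\hat W,\varepsilon\rangle_n=P_n(w\widetilde W\varepsilon)+o_p(n^{-1/2})$. By (A.5), up to $o_p(n^{-1/2})$,

$$\hat\delta=\delta_n+P_n\zeta_1,\qquad\hat\eta=\eta_n+P_n\zeta_2,\qquad\check\alpha=\alpha+BP_n\zeta_1.$$

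Both $\theta^\top(\beta+\bar b)$ and $(I-\check\alpha\check\alpha^\top)\theta$ are $O_p(n^{-1/2})$. So, to the same accuracy,

$$\check\beta=(I-\check\alpha\check\alpha^\top)(\beta+\bar b+BP_n\zeta_2)=\beta-\alpha\beta^\top BP_n\zeta_1+BB^\top P_n\xi+BP_n\zeta_2.\qquad\square$$

*Proof of efficiency.* Take $\delta,\eta\in\mathbb R^{p-1}$, a bounded mean-zero function $\ell(X)$, and smooth $h_0,\dots,h_p$ satisfying the constraints of $\mathcal H$. Let $\alpha_t$ be the unit vector along $\alpha+tB\delta$, and put

$$\mu_t=(g+th_0)(\alpha_t^\top x)+(\beta+tB\eta)^\top x+\sum_j(m_j+th_j)(x_j).$$

Then $\mu_t\to\mu$ uniformly. By (A.4), its $L^2(P)$ derivative at zero is $\dot\mu=(\delta^\top,\eta^\top)W+h_0(U)+\sum_jh_j(X_j)$.

Truncate $\varepsilon$ at a large level $m$, center it given $X$, and rescale it to obtain a bounded $b_m$ with $E(b_m\mid X)=0$ and $E(\varepsilon b_m\mid X)=1$. By (C3), $E\{(b_m-\varepsilon/\sigma^2)^2\mid X\}\to0$ uniformly as $m\to\infty$. For small $t$, the law with likelihood ratio

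$$\{1+t\ell(X)\}\{1+(\mu_t-\mu)(X)\,b_m\}$$

belongs to the model and has regression function $\mu_t$. This path is differentiable in quadratic mean, with score $\ell+\dot\mu b_m$. By the formula following (2), the canonical parameters have derivatives

$$\dot\alpha=B\delta,\qquad\dot\beta=B\eta-\alpha\beta^\top B\delta+BB^\top E(\xi\ell).$$

These equal $E\{\varphi(\ell+\dot\mu b_m)\}$, because $E(w\widetilde W\dot\mu)=\mathcal J(\delta^\top,\eta^\top)^\top$.

For each $m$ the scores form a linear space. By the convolution theorem [20, Theorem 25.20], the covariance of the projection of $\varphi$ onto its closure is a lower bound for regular estimators. If $w=1/\sigma^2$, each coordinate of $\varphi$ has the form $\ell(X)+F(X)\varepsilon/\sigma^2$, where $F$ lies in the closure of the possible $\dot\mu$. The projections therefore converge to $\varphi$ as $m\to\infty$. □

### A.6. Proof of Theorem 5.1

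Take any sequence of laws and indices satisfying the conditions. By Lemma A.2 and (C1), with probability arbitrarily close to one for large $n$, $A_n(\hat\omega)$ is below a constant and every subcube contains at least $\sqrt n$ design points. It suffices to prove convergence of the conditional coverage along every sequence of such designs. Passing to a subsequence, let $\alpha\to\alpha_\infty$.

As in Section A.4,

$$\sqrt n\,\mathcal D_\alpha\hat L=n^{-1/2}\sum_i\hat\omega_i\varepsilon_iK_\alpha(X_i)+O\{(\log n)^{-1/2}\}.$$

By Sobolev embedding, $K_\theta(x)$ is jointly continuous on the sphere times $\bar\Omega$. So the vectors $\hat\omega_iK_\alpha(X_i)$ lie in a fixed compact set, and can be approximated uniformly by finite-dimensional projections. Along a further subsequence, Lyapunov's theorem gives a centered Gaussian limit with some covariance $\Gamma$.

Equicontinuity of $\mu$ and the lower bound on the cell counts give $\max_i|\hat\varepsilon_i-\varepsilon_i|=o_p(1)$. By Chebyshev's inequality and (C3), the finite-dimensional covariances of the multiplier sum converge in probability to those of $\Gamma$. The same compactness argument shows that the multiplier sum has the same Gaussian limit.

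To see that $\Gamma\ne0$, choose a list of test functions $\phi$ for which $\psi(x)=K_{\alpha_\infty}(x)(\phi)$ is a nonzero element of $C_c^\infty(\Omega)$. A multiple of $\psi^2$ belongs to $\mathcal F$, so $n^{-1}\sum_i\hat\omega_i\psi^2(X_i)\to E_0\psi^2>0$. By the Cauchy–Schwarz inequality and (C3), $n^{-1}\sum_i\hat\omega_i^2\sigma^2(X_i)\psi^2(X_i)$ stays away from zero. Hence the norm of the Gaussian limit has a continuous distribution function, strictly increasing on $(0,\infty)$. The coverage therefore tends to $1-\tau$.

For $\theta\in\hat{\mathcal C}$, (5) gives $\kappa\,d(\theta,\alpha)\le\Delta_n+\hat q(\theta)/\sqrt n$. By Markov's inequality, $\hat q(\theta)\le C\tau^{-1/2}\|\hat\omega\|_\infty(P_nY^2)^{1/2}$. Taking expectations proves the second assertion. □

### A.7. Proof of Theorem 6.1

(a) Fix $\theta',\theta\in\Theta_n$, and let $S$ be the union of their supports. By (8), $P_{0,S}\otimes Q_S$ has a density $\omega_S\le1/c_0$ with respect to $P_X$. Every $F\in\mathcal F_{\theta',\theta}$ satisfies $P(\omega_SF)=E_0F$. Indeed, either $F$ depends only on $x_S$, or $F=h(x_j)\psi(x_S)$ with $j\notin S$. In the second case both sides vanish, since $E_0\psi=0$.

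The class $\mathcal T$ has entropy $O(1/\epsilon)$ in $C^3$. By Lemma A.1, the union over all pairs of the classes $c_0\omega_S\mathcal F_{\theta',\theta}$ is bounded and has entropy at most $Ck\log(pn)+C\epsilon^{-1/s}$, with $C$ free of $p$ and $k$. Comparing with the weights $\omega_S(X_i)$ and using (A.1), we get

$$E\max_{\theta',\theta}\big\{r_n\|\hat\omega^{\theta',\theta}\|_\infty+\operatorname{disc}(\hat\omega^{\theta',\theta};\mathcal F_{\theta',\theta})\big\}\le Cr_n/c_0. \tag{A.7}$$

Let $\bar\alpha\in\Theta_n$ be the net point nearest to $\alpha$ in $\ell_1$, and let $\bar\mu$ be (1) with $\bar\alpha$ in place of $\alpha$. The choice of mesh gives $\|\mu-\bar\mu\|_\infty\le Cn^{-1/2}$. It also gives $d(\alpha,\bar\alpha)\le1/n$ and $|\kappa_-(\mu)-\kappa_-(\bar\mu)|\le C/n$. Let $\Delta$ be the supremum of

$$\Big|n^{-1}\sum_i\hat\omega_i^{\theta',\theta}Y_i\psi(X_i)-E_0(\bar\mu\psi)\Big|$$

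over pairs with $\bar\alpha\in\{\theta',\theta\}$ and over $\psi\in\Psi_{\theta',\theta}$. Split $Y_i$ into $\bar\mu(X_i)$, $(\mu-\bar\mu)(X_i)$ and $\varepsilon_i$. The first two parts are controlled by (A.7). The third is controlled by the sub-Gaussian form of (A.1), given the design, followed by (A.7). Thus $E\Delta\le Cr_n/c_0$.

Lemma A.1 gives $R(\bar\alpha)\le\Delta$. Taking $\theta'=\bar\alpha$, it also gives $R(\theta)\ge c\,\kappa_-(\bar\mu)\,d(\theta,\bar\alpha)-\Delta$ for every $\theta\in\Theta_n$. Hence $\kappa_-(\bar\mu)\,d(\hat\alpha_k,\bar\alpha)\le C\Delta$, which proves (a).

(b) Fix $g_0\in C_c^\infty(\mathbb R)$ with $\|g_0'''\|_-=2$, and take $g=\epsilon g_0$ and $a_j=0$. Condition (C2) holds for small $\epsilon$. The sparse Varshamov–Gilbert bound gives a $1/2$-separated set of $(k-2)$-sparse unit vectors $v\in\mathbb R^{p-2}$ whose log-cardinality is at least $ck\log(ep/k)$. For $r\le1/2$, put

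$$\alpha_v=\big(\sqrt{(1-r^2)/2},\ \sqrt{(1-r^2)/2},\ rv^\top\big)^\top.$$

These indices have $\rho_1\ge2^{-1/2}$, so $\kappa_-\ge\epsilon$. They are $cr$-separated in $d$. Since $g_0$ is Lipschitz, the pairwise Kullback–Leibler divergences are at most $Cn\epsilon^2r^2$. Take $r$ to be a small multiple of $\min[1,\epsilon^{-1}\{k\log(ep/k)/n\}^{1/2}]$. Fano's inequality, or the two-point bound if the set has two elements, gives the result [19, Chapter 2]. □

## References

[1] Alquier, P. and Biau, G. (2013), 'Sparse single-index model', *Journal of Machine Learning Research* **14**, 243–280.

[2] Anderson, T. W. and Rubin, H. (1949), 'Estimation of the parameters of a single equation in a complete system of stochastic equations', *The Annals of Mathematical Statistics* **20**, 46–63.

[3] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press, Baltimore.

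[4] Birgé, L. (1983), 'Approximation dans les espaces métriques et théorie de l'estimation', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **65**, 181–237. (Estimation by pairwise tests over a net, as in Section 6, follows this work and that of Le Cam.)

[5] Birman, M. Š. and Solomjak, M. Z. (1967), 'Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$', *Mathematics of the USSR-Sbornik* **2**, 295–317.

[6] Buhmann, M. D. and Pinkus, A. (1999), 'Identifying linear combinations of ridge functions', *Advances in Applied Mathematics* **22**, 103–118.

[7] Diaconis, P. and Shahshahani, M. (1984), 'On nonlinear functions of linear combinations', *SIAM Journal on Scientific and Statistical Computing* **5**, 175–191.

[8] Fornasier, M., Vybíral, J. and Daubechies, I. (2018), 'Robust and resource efficient identification of shallow neural networks by fewest samples', arXiv:1804.01592.

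[9] Härdle, W. and Stoker, T. M. (1989), 'Investigating smooth multiple regression by the method of average derivatives', *Journal of the American Statistical Association* **84**, 986–995.

[10] Hirshberg, D. A., Maleki, A. and Zubizarreta, J. (2019), 'Minimax linear estimation of the retargeted mean', arXiv:1901.10296.

[11] Hirshberg, D. A. and Wager, S. (2021), 'Augmented minimax linear estimation', *The Annals of Statistics* **49**, 3206–3227.

[12] Kuchibhotla, A. K. and Patra, R. K. (2020), 'Efficient estimation in single index models through smoothing splines', *Bernoulli* **26**, 1587–1618.

[13] Lee, A. (2024), 'Locally regular and efficient tests in non-regular semiparametric models', arXiv:2403.05999.

[14] Lin, W. and Kulasekera, K. B. (2007), 'Identifiability of single-index models and additive-index models', *Biometrika* **94**, 496–501.

[15] Lovász, L. and Vempala, S. (2007), 'The geometry of logconcave functions and sampling algorithms', *Random Structures and Algorithms* **30**, 307–358.

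[16] Ma, S., Lian, H., Liang, H. and Carroll, R. J. (2017), 'SiAM: A hybrid of single index models and additive models', *Electronic Journal of Statistics* **11**, 2397–2423.

[17] 'On the asymptotics of the minimax linear estimator' (2025), arXiv:2510.16661.

[18] Pinkus, A. (2013), 'Smoothness and uniqueness in ridge function representation', *Indagationes Mathematicae* **24**, 725–738.

[19] Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.

[20] van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press, Cambridge.

[21] van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

[22] Xia, Y., Tong, H. and Li, W. K. (1999), 'On extended partially linear single-index models', *Biometrika* **86**, 831–842.

[23] Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026), 'Finite-smoothing efficiency and inference in single-index models', arXiv:2611.22384.

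[24] Yuan, M. (2011), 'On the identifiability of additive index models', *Statistica Sinica* **21**, 1901–1911.
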